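# Sparse Subspace Embeddings with Vector Coordinates: The Optimal Row Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze sparse embedding matrices acting on subspaces of $(\mathbb R^k)^n$, where each of the $n$ coordinates being mixed is itself a vector. Besides its dimension, such a subspace has a *local dimension*, the spectral norm of the partial trace of its orthogonal projection. The two agree when $k=1$. Suppose the dimension is at most $D$ and the local dimension is at most $d$, where $2\le d\le D$. We show that for any $B\ge2$,

$$m=O\left(\frac{B\,(d\log_d D+\log(1/\delta))}{\epsilon^2}\right)\quad\text{rows and}\quad s=O\left(\frac{\lceil\log_B(D/\delta)\rceil}{\epsilon}\right)\quad\text{nonzeros per column}$$

give distortion $\epsilon$ with probability $1-\delta$. Thus the extra logarithm in Cohen's matrix Chernoff analysis, which is removable for scalar coordinates, survives for vector coordinates, but with base $d$.

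For constant $B$, large $n$ and $k$, and $\epsilon,\delta<1/3$, this row count is optimal among all oblivious embeddings. When $D$ is at least a fixed power of $Bd/\epsilon$, we also give one explicit subspace for which every matrix, even one chosen with knowledge of the subspace, needs $\Omega(d\log_dD/\epsilon^2)$ rows. For constant $\delta$, the same subspace shows that our sparsity is optimal up to replacing $\log_B$ by $\log_{B/\epsilon}$.

## 1 Introduction

An oblivious subspace embedding (OSE) is a random $m$ by $n$ matrix $\Pi$ which, for any fixed $d$-dimensional subspace of $\mathbb R^n$, preserves all squared norms in the subspace to within $1\pm\epsilon$ with probability $1-\delta$ [Sar06]. The sparse embedding matrices of [KN12, NN13a] do this with only $s$ nonzero entries per column. Cohen [Coh16] used the Golden-Thompson inequality to show that $m=O(Bd\log(d/\delta)/\epsilon^2)$ and $s=O(\log_B(d/\delta)/\epsilon)$ suffice. He attributed the logarithm in the row count to the method. After progress in [CDDR24, CDD25, Tro26], Heidary [Hei26] removed it, proving that $m=O((d+\log(1/\delta))/\epsilon^2)$ and $s=O(\log(d/\delta)/\epsilon)$ suffice for the block variant of these matrices.

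The number $d$ enters Cohen's proof in two different ways. Let $u_i^T$ be the rows of an orthonormal basis for the subspace. The $d$ inside the logarithm is the size of the identity matrix $\sum_i u_iu_i^T$. The $d$ in front of it is the value of the opposite product, $\sum_i u_i^Tu_i$.

These two numbers separate once the coordinates are allowed to be vectors. An $m$ by $n$ matrix acts on lists $x=(x_1,\dots,x_n)$ of vectors in $\mathbb R^k$ by forming linear combinations, that is, as $\Pi\otimes I_k$. This is what happens when one sketches whole blocks of rows, sketches one mode of a tensor, or estimates a partial trace. An orthonormal basis of a $D$-dimensional subspace $S\subseteq(\mathbb R^k)^n$ consists of $k$ by $D$ blocks $U_i$. The sum $\sum_iU_i^TU_i$ is the identity of size $D$, while

$$\Big\|\sum_iU_iU_i^T\Big\|,$$

which we call the *local dimension*, can be far smaller than $D$. How many rows does $\Pi$ need if the local dimension is at most $d$?

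There are two natural guesses. Cohen's bound suggests $d\log D/\epsilon^2$. The optimal scalar bound suggests $(d+\log D)/\epsilon^2$, which is enough when $S$ is a direct sum of scalar problems. We show that for $2\le d\le D$ and constant $\delta$ the answer is

$$m=\Theta\left(\frac{d\log_dD}{\epsilon^2}\right).$$

For instance, when $D=2^d$ and $\epsilon$ is constant, the two guesses are $d^2$ and $d$, and the truth is $d^2/\log d$.

Sparse embedding matrices attain this row count, with Cohen's tradeoff between rows and sparsity (theorem 4.9). For $k=1$ the theorem gives $m=O(B(d+\log(1/\delta))/\epsilon^2)$ and $s=O(\lceil\log_B(d/\delta)\rceil/\epsilon)$. This is the tradeoff anticipated in [Coh16], and for constant $B$ it is the bound of [Hei26]. For $d=2$ the theorem contains the sparse Johnson-Lindenstrauss lemma for $D$ vectors.

The matching oblivious lower bound holds for all $2\le d\le D$, provided $n$ and $k$ are large and $\epsilon,\delta<1/3$ (theorem 5.2). When $D\ge(Bd/\epsilon)^{64}$, knowing the subspace does not help either. One explicit subspace forces every matrix to have $\Omega(d\log_dD/\epsilon^2)$ rows. It also forces sparsity $\Omega(\log_{B/\epsilon}(D)/\epsilon)$ on every matrix with at most $Bd\log_dD/\epsilon^2$ rows (theorem 5.3). In that range, and for constant $\delta$, the tradeoff is therefore tight whenever $B\ge\epsilon^{-\Omega(1)}$, which includes every fixed $\epsilon$. For smaller $B$ a gap of at most $O(\log(1/\epsilon))$ in the sparsity remains.

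The usual way to analyze $\Pi\otimes I_k$ is a union bound over the $k$ scalar slices, as in [AK19, Lemma 12]. Even with [Hei26], this needs about $D/\epsilon^2$ rows, which can be exponentially more than our bound. We know of no earlier embedding theorem in terms of the local dimension. Section 6 gives two consequences: spectral guarantees for randomized partial trace estimation, and ordinary OSEs assembled from large signed permutation tiles.

## 2 Background

A *sparse embedding matrix* with sparsity $s\le m$ has independent columns $z_1,\dots,z_n\in\mathbb R^m$. Each is supported on a uniformly random set of $s$ rows, where its entries are independent random signs divided by $\sqrt s$. We write $\Sigma_m$ for an $m$ by $n$ matrix of independent signs $\sigma_{r,i}$. The case $s=m$ is the dense matrix $\Sigma_m/\sqrt m$.

Throughout, $S$ is a nonzero subspace of $(\mathbb R^k)^n=\mathbb R^n\otimes\mathbb R^k$ of dimension at most $D$, where $D\ge2$. The columns of $U$ form an orthonormal basis for $S$, and $U_1,\dots,U_n$ are its blocks of $k$ rows. The matrix $\sum_iU_iU_i^T$ is the partial trace over $\mathbb R^n$ of the projection $UU^T$. So the local dimension does not depend on the basis, and it is at most $\dim S$.

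We say that $\Pi$ *$\epsilon$-embeds* $S$ if $\|(\Pi\otimes I)x\|^2\in[1-\epsilon,1+\epsilon]$ for every unit vector $x\in S$. Equivalently, the matrix

$$\mathrm{Err}(\Pi)=U^T(\Pi^T\Pi\otimes I)U-I$$

has spectral norm at most $\epsilon$. The columns of a sparse embedding matrix are unit vectors, so as in [KN12, Coh16] the diagonal terms cancel:

$$\mathrm{Err}(\Pi)=\sum_{i\ne j}(z_i^Tz_j)\,U_i^TU_j.\tag{1}$$

Logarithms without a base are natural, and all implied constants are absolute. For a random matrix $M$ we write $\|M\|_{L^q}=(\mathrm E\|M\|^q)^{1/q}$. For random vectors we write $\langle f,g\rangle=\mathrm E[f^Tg]$ and $\|f\|_2^2=\langle f,f\rangle$.

We use three standard results. The first is the consequence of Golden-Thompson underlying [AW02] and [Coh16, Lemma 4.2].

**Fact 2.1.** *If $M_i$ are independent random Hermitian matrices of size at most $D$, then $\mathrm E\operatorname{tr}\exp(\sum_iM_i)\le D\prod_i\|\mathrm E\exp(M_i)\|$.*

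**Fact 2.2** (Hypercontractivity [OD14, Theorem 9.21]). *If $f$ is a real polynomial of degree at most $\ell$ in independent signs and $q\ge2$, then $\|f\|_{L^q}\le(q-1)^{\ell/2}\|f\|_{L^2}$.*

**Fact 2.3** (Convex concentration [BLM13, Theorem 6.10]). *If $F$ is a convex 1-Lipschitz function evaluated at independent signs, then $P[F>\mathrm EF+x]\le e^{-x^2/8}$ for $x>0$.*

## 3 Our Approach

We first sketch why a direct matrix Chernoff argument falls short, and what replaces it. The proofs begin in the next section.

Take $\Pi$ to be dense. Its $r$th row produces the $k$-row matrix

$$A_r=\sum_i\sigma_{r,i}U_i,$$

and the error is the average of the independent matrices $A_r^TA_r-I$. Their variance can be of order $d$. A Chernoff argument, which pays $\log D$ for the trace of the identity, therefore asks for $d\log D/\epsilon^2$ rows.

This argument leaves something unused. It evaluates exponential moments of $A_r^TA_r$ at a parameter $c$ of about $\epsilon/d$. These moments in fact stay bounded until $c$ is about $(\log d)/d$, much as the sparse sums in [Coh16, Appendix A] gain a logarithm in their range. The longer range does not help with a sum of $m$ rows. For a sum of only $\log D$ rows, however, it improves the bound on the norm from $d\log D$ to $d\log_dD$.

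Our first step shows that this short sum is all that matters. If $\sum_{r\le2\log D}A_r^TA_r$ has norm about $w$, then the error with $m\ge w$ rows is $O(\sqrt{w/m})$. The reason is that a trace moment of order $\log D$ depends only on how the error matrix multiplies polynomials of degree $\log D$, and each monomial of that degree involves at most $\log D$ rows.

Our second step compares the sparse matrix with the dense one on each individual subspace. Multiplication by a sparse sign splits into two operators. One acts like multiplication by a dense sign. The other acts only on variables already present in a monomial, so it is small on low degrees. It also never introduces a new variable, and this yields the tradeoff in $B$.

Treating a random matrix as a multiplication operator on low-degree polynomials is the method of [Hei26] and [BKN+26]. From [Hei26] we also take the three-function basis for a sparse sign and the coupling with independent entries. The central estimate there, a bound of $d+\ell-1$ on an operator involving $\ell$ variables, uses scalar coordinates. The two steps above replace it. The decoupling step follows [Coh16].

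## 4 Proof of main results

This section proves the upper bound, except for one exponential moment estimate, lemma 4.7, whose proof is in appendix A.

We start with the observation that a low-degree polynomial cannot concentrate on the event that a random matrix is unusually large.

**Lemma 4.1.** *Let $\ell\ge2$. Let $M$ be a symmetric matrix depending on independent signs, and let $f$ be a vector of polynomials of degree at most $\ell$ in those signs. Then*
$$|\langle f,Mf\rangle|\le9\|M\|_{L^\ell}\|f\|_2^2.$$

*Proof.* Let $q=\ell/(\ell-1)$, and let $f_a$ be the entries of $f$. By Hölder's inequality, the triangle inequality and fact 2.2,

$$\mathrm E\big[\|M\|\|f\|^2\big]\le\|M\|_{L^\ell}\sum_a\|f_a\|_{L^{2q}}^2\le\Big(\frac{\ell+1}{\ell-1}\Big)^{\ell}\|M\|_{L^\ell}\|f\|_2^2.$$

The numerical factor decreases in $\ell$ and equals $9$ at $\ell=2$. □

Now define

$$W_\ell=\sum_{r=1}^{\ell}A_r^TA_r,\qquad w_\ell=\|W_\ell\|_{L^\ell},\qquad\Delta_\ell(m)=\|\mathrm{Err}(\Sigma_m/\sqrt m)\|_{L^\ell}.$$

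Since $\mathrm EW_\ell=\ell I$, we have $w_\ell\ge\ell$. The next lemma passes from $\ell$ rows to any number of rows.

**Lemma 4.2.** *For every even $\ell\ge2$ and every $m$,*
$$\Delta_\ell(m)\le D^{1/\ell}\left(6\sqrt{w_\ell/m}+9w_\ell/m\right).$$

*Proof.* Let $f$ be a vector of polynomials of degree at most $\ell$ in the entries of $\Sigma_m$, with $\|f\|_2=1$. Let $\mathrm E_r$ average over row $r$, and put $f_r=f-\mathrm E_rf$. Write $f=\sum_Rf^R$, where $f^R$ collects the multilinear monomials whose set of rows is exactly $R$. Only sets with $|R|\le\ell$ occur, and $f_r=\sum_{R\ni r}f^R$. In particular $\sum_r\|f_r\|_2^2\le\ell\le w_\ell$.

Fix $r$. Apart from row $r$, each monomial of $A_rf^R$ involves exactly the rows $R\setminus\{r\}$. So the functions $A_rf^R$ for different $R\ni r$ are orthogonal. Lemma 4.1 then gives

$$\sum_r\|A_rf_r\|_2^2=\sum_R\Big\langle f^R,\Big(\sum_{r\in R}A_r^TA_r\Big)f^R\Big\rangle\le9w_\ell.\tag{2}$$

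The function $\mathrm E_rf$ is independent of $A_r$, and $\mathrm E[A_r^TA_r]=I$. Hence $\|A_r\mathrm E_rf\|_2=\|\mathrm E_rf\|_2\le1$. Since $f_r$ is orthogonal to $\mathrm E_rf$,

$$\langle f,(A_r^TA_r-I)f\rangle=2\langle A_r\mathrm E_rf,A_rf_r\rangle+\|A_rf_r\|_2^2-\|f_r\|_2^2.$$

Let $M=\mathrm{Err}(\Sigma_m/\sqrt m)$. Averaging over $r$ and using Cauchy-Schwarz and (2), we get

$$|\langle f,Mf\rangle|\le\mu:=6\sqrt{w_\ell/m}+9w_\ell/m.$$

So multiplication by $M$, compressed to degree at most $\ell$, is a self-adjoint operator of norm at most $\mu$. If $v$ is a constant unit vector, then $M^jv$ has degree at most $\ell$ for all $j\le\ell/2$. Therefore $\|M^{\ell/2}v\|_2\le\mu^{\ell/2}$. Summing the squares over an orthonormal basis gives $\mathrm E\|M\|^\ell\le\mathrm E\operatorname{tr}M^\ell\le D\mu^\ell$. □

Let $\ell_0=2\lceil\log D\rceil$. We call $w=w_{\ell_0}$ the *width* of $S$. It controls all moments of the dense error.

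**Theorem 4.3.** *For every even $\ell\ge2$ and every $m$,*
$$\Delta_\ell(m)=O\left(\sqrt{\frac{w+\ell}{m}}+\frac{w+\ell}{m}\right).$$

*Proof.* For $\ell\le\ell_0$, use $\Delta_\ell\le\Delta_{\ell_0}$ and lemma 4.2, noting that $D^{1/\ell_0}\le\sqrt e$.

Now let $\ell>\ell_0$. We have $W_\ell=\ell\,(I+\mathrm{Err}(\Sigma_\ell/\sqrt\ell))$. The case just proved, applied with $\ell$ rows, gives

$$\mathrm E\|W_\ell\|\le\ell+\ell\,\Delta_{\ell_0}(\ell)=O(w+\ell).$$

The quantity $\|W_\ell\|^{1/2}=\|(\Sigma_\ell\otimes I)U\|$ is a convex function of $\Sigma_\ell$, and it is 1-Lipschitz in the Frobenius norm. By fact 2.3, its $L^{2\ell}$ norm exceeds its mean by $O(\sqrt\ell)$. Thus $w_\ell=O(w+\ell)$, and a second application of lemma 4.2 finishes the proof. □

We turn to sparse matrices. Let $p=s/m$. Let $\xi_{r,i}$ be independent variables, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to $0$ otherwise. For a set $K$ of columns, define

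$$X_r=\sum_{i\in K}\xi_{r,i}U_i,\qquad Y_r=\sum_{i\notin K}\xi_{r,i}U_i,\qquad Z=\frac1m\sum_r(X_r^TY_r+Y_r^TX_r).$$

**Lemma 4.4.** *For a sparse embedding matrix $\Pi$ and any nondecreasing convex function $F$,*
$$\mathrm EF(\|\mathrm{Err}(\Pi)\|)\le\max_K\mathrm EF(8\|Z\|).$$

*Proof.* We build each column $z_i$ from the column $\xi_i=(\xi_{r,i})_r$, independently for different $i$. Suppose $\xi_i$ has $N$ nonzero entries. If $N\ge s$, keep a uniformly random $s$ of these positions, with their signs. Otherwise keep all of them and add $s-N$ uniformly random new positions with fresh signs. Give the chosen entries magnitude $1/\sqrt s$.

The joint law of $(\xi_i,z_i)$ is invariant under signed permutations of the rows, and these act transitively on the possible values of $z_i$. So $z_i$ has the required distribution. Moreover, $\mathrm E[\xi_i\mid z_i]$ is fixed by every signed permutation that fixes $z_i$. It is therefore a multiple of $z_i$, and by transitivity the multiplier is constant. The multiplier is $\mathrm E[\xi_i^Tz_i]=\rho\sqrt m$, where

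$$\rho=\frac{\mathrm E\min(N,s)}{s}=1-\frac{\mathrm E|N-s|}{2s}\ge\frac12.$$

Here we used that $N$ has mean $s$ and variance at most $s$.

Now choose $K$ uniformly at random, so that it separates any two columns with probability $1/2$. By (1), $\mathrm{Err}(\Pi)=2\rho^{-2}\,\mathrm E[Z\mid\Pi]$. The claim follows from Jensen's inequality. □

This is the only place where the distribution of $\Pi$ is used. Applying the same coupling within each of $s$ equal groups of rows proves the lemma for the block variant, which has one nonzero per group. Our upper bounds therefore hold for that variant too.

Fix $K$, and let $H$ be the operator that multiplies vector-valued functions of $\xi$ by $Z$. Put $\kappa=\sqrt{1/p-1}$, so that $\kappa^2\le m/s$. The functions of one variable $\xi$ have the orthonormal basis

$$\phi_0=1,\qquad\phi_1=\xi,\qquad\phi_2=(\xi^2-1)/\kappa,$$

with $\phi_2$ omitted if $p=1$. Since $\xi^3=\xi/p$,

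$$\xi\phi_0=\phi_1,\qquad\xi\phi_1=\phi_0+\kappa\phi_2,\qquad\xi\phi_2=\kappa\phi_1.$$

Multiplication by $\xi$ is thus $\xi'+\kappa\xi''$. Here $\xi'$ exchanges $\phi_0$ with $\phi_1$ and kills $\phi_2$, while $\xi''$ exchanges $\phi_1$ with $\phi_2$ and kills $\phi_0$. (If $p=1$, set $\xi''=0$.) Substituting gives $X_r=X_r'+\kappa X_r''$ and $Y_r=Y_r'+\kappa Y_r''$. It also gives

$$H=H_0+H_1+H_2,$$

where the self-adjoint operator $H_j$ collects the terms containing $j$ factors $\kappa\xi''$.

The products $\phi_\tau=\prod_{r,i}\phi_{\tau_{r,i}}(\xi_{r,i})$ form an orthonormal basis for functions of all the variables. The *level* of $\phi_\tau$ is the number of nonzero entries of $\tau$. Let $P_\nu$ project onto levels at most $\nu$. The operator $H$ changes the level by at most two, and $H_2$ does not change it.

**Lemma 4.5.** *Let $\ell\ge2$ be even and let $\gamma=\Delta_\ell(m)+\ell/m$. Then*
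$$\|P_\ell H_0P_\ell\|\le9\gamma,\qquad\|P_\ell H_1P_\ell\|\le12\sqrt{\gamma\ell/s},\qquad\|P_\ell H_2P_\ell\|\le\ell/s.$$

*Proof.* It suffices to bound the quadratic forms at a function $f$ of level at most $\ell$ with $\|f\|_2=1$.

We begin with $H_2$. The operators $\xi''_{r,i}$ preserve the support of $\tau$, so components of $f$ with different supports have orthogonal images. Let $g$ be one component, and suppose its support has $n_r$ positions in $\{r\}\times K$. Only $n_r$ terms of $X_r''g$ can be nonzero, so

$$\|X_r''g\|_2^2\le n_r\sum_i\|U_ig\|_2^2=n_r\|g\|_2^2.$$

The same argument applies to $Y_r''$. Summing over rows and components,

$$\sum_r\left(\|X_r''f\|_2^2+\|Y_r''f\|_2^2\right)\le\ell.\tag{3}$$

Hence $|\langle f,H_2f\rangle|=\frac{2\kappa^2}{m}\left|\sum_r\langle X_r''f,Y_r''f\rangle\right|\le\ell/s$.

Next consider $H_0$. The operators $\xi'_{r,i}$ preserve the set $T$ of positions where $\tau$ equals $2$, so we can treat each $T$ separately. Identify $\phi_\tau$ with the product of the signs $\sigma_{r,i}$ over the positions where $\tau$ equals $1$. Under this isometry, $\xi'_{r,i}$ is multiplication by $\sigma_{r,i}$ if $(r,i)\notin T$, and is zero otherwise.

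Let $\Sigma_m^K$ be $\Sigma_m$ with the columns in $K$ negated. Then $H_0$ is multiplication by the matrix obtained from

$$\tfrac12\left(\mathrm{Err}(\Sigma_m/\sqrt m)-\mathrm{Err}(\Sigma_m^K/\sqrt m)\right)$$

by averaging over the signs in $T$. This matrix has $L^\ell$ norm at most $\Delta_\ell(m)$, so lemma 4.1 gives $|\langle f,H_0f\rangle|\le9\gamma$.

Finally,

$$\langle f,H_1f\rangle=\frac{2\kappa}{m}\sum_r\left(\langle X_r''f,Y_r'f\rangle+\langle Y_r''f,X_r'f\rangle\right).$$

Let $O_r$ project onto the span of those $\phi_\tau$ for which $\tau$ is nonzero somewhere in $\{r\}\times K$. Then $X_r''=O_rX_r''$, and $O_r$ commutes with $Y_r'$. By (3),

$$\Big|\sum_r\langle X_r''f,Y_r'f\rangle\Big|\le\sqrt\ell\,\Big(\sum_r\|Y_r'O_rf\|_2^2\Big)^{1/2}.\tag{4}$$

Split $f$ according to both $T$ and the restriction of $\tau$ to the columns in $K$. Both $Y_r'$ and $O_r$ preserve these data, so we can again treat the components separately. On one component, $O_r$ is the identity for $r$ in some set $R$ with $|R|\le\ell$, and is zero for other $r$. Under the identification above, $Y_r'$ is multiplication by

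$$\widetilde Y_r=\sum_{i\notin K,\ (r,i)\notin T}\sigma_{r,i}U_i.$$

The stacked matrix $(\widetilde Y_r)_{r\in R}$ is a conditional expectation of $(A_r)_{r\in R}$. Also, $\sum_{r\in R}(A_r^TA_r-I)$ is a conditional expectation of $m\,\mathrm{Err}(\Sigma_m/\sqrt m)$. Two applications of Jensen's inequality give

$$\Big\|\sum_{r\in R}\widetilde Y_r^T\widetilde Y_r\Big\|_{L^\ell}\le\Big\|\sum_{r\in R}A_r^TA_r\Big\|_{L^\ell}\le\ell+m\Delta_\ell(m)=m\gamma.$$

By lemma 4.1, the right side of (4) is at most $3\sqrt{\ell m\gamma}$. The same bound holds with $X$ and $Y$ exchanged. Therefore $|\langle f,H_1f\rangle|\le12\kappa\sqrt{\ell\gamma/m}\le12\sqrt{\gamma\ell/s}$. □

We can now compare the sparse and dense errors.

**Theorem 4.6.** *Let $\Pi$ be a sparse embedding matrix with $m$ rows and sparsity $s$. Let $\ell\ge2$ be even, and let $\gamma=\Delta_\ell(m)+\ell/m$. For every $\lambda\ge\max(\gamma,\ell/s)$,*
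$$P\big[\|\mathrm{Err}(\Pi)\|\ge528\lambda\big]\le D\,(\gamma/\lambda)^{\ell/4}.$$

*Proof.* Fix $K$, and put $a=22\lambda$ and $b=22\sqrt{\gamma\lambda}$. By lemma 4.5,

$$\|P_\ell HP_\ell\|\le a,\qquad\|P_\ell(H_0+H_1)P_\ell\|\le b.$$

Let $Q$ be the spectral projection of $H$ onto eigenvalues of absolute value at least $2a$. It acts as multiplication by the corresponding spectral projection of $Z$. We show that $Q$ nearly annihilates constants, by iterating an argument of Davis-Kahan type [DK70].

For $0\le\nu\le\ell-2$, the way the $H_j$ change levels gives

$$P_\nu HQ=(P_\nu HP_\nu)P_\nu Q+P_\nu(H_0+H_1)(P_{\nu+2}-P_\nu)Q.$$

On the range of $Q$, the operator $H$ has an inverse of norm at most $1/(2a)$. Hence

$$2a\|P_\nu Q\|\le\|P_\nu HQ\|\le a\|P_\nu Q\|+b\|P_{\nu+2}Q\|.$$

Using this for $\nu=0,2,\dots,\ell-2$ gives $\|P_0Q\|\le(b/a)^{\ell/2}=(\gamma/\lambda)^{\ell/4}$.

Let $v$ range over an orthonormal basis of constant vectors. Each $Hv$ has level at most two, so $\|Hv\|_2\le a$. Therefore

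$$\mathrm E(\|Z\|-2a)_+\le\sum_v\big\langle|H|v,Qv\big\rangle\le\sum_v\|Hv\|_2\|Qv\|_2\le Da\,(\gamma/\lambda)^{\ell/4}.$$

This holds for every $K$. Apply lemma 4.4 with $F(x)=(x/8-2a)_+$. Since $F(x)\ge a$ for $x\ge24a=528\lambda$, Markov's inequality completes the proof. □

So far the local dimension has played no role. It enters only in bounding the width, through the following estimate.

**Lemma 4.7.** *Suppose $\sum_iU_i^TU_i\preceq I$ and $\sum_iU_iU_i^T\preceq dI$, with $d\ge4$. Let $X=\sum_ig_iU_i$, where the $g_i$ are independent standard complex Gaussians. Then for $c=(\log d)/(2d)$,*
$$\|\mathrm E\exp(cX^*X)\|\le2.$$

**Lemma 4.8.** *If $S$ has local dimension at most $d$, where $d\ge2$, then $w=O(d\log_dD)$.*

*Proof.* Replacing $d$ by $\max(d,4)$ changes $d/\log d$ by a bounded factor, so assume $d\ge4$. Let $G$ be an $\ell_0$ by $n$ standard complex Gaussian matrix, and let $\Sigma_{\ell_0}$ consist of the signs of its real parts. Then $\mathrm E[G\mid\Sigma_{\ell_0}]=\Sigma_{\ell_0}/\sqrt\pi$. By Jensen's inequality, fact 2.1 and lemma 4.7,

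$$\mathrm E\exp\Big(\frac c\pi\|W_{\ell_0}\|\Big)\le\mathrm E\exp\big(c\|(G\otimes I)U\|^2\big)\le D\,2^{\ell_0}.$$

So $\frac c\pi\|W_{\ell_0}\|$ exceeds $\log(D2^{\ell_0})+x$ with probability at most $e^{-x}$. Its $L^{\ell_0}$ norm is therefore at most $\log D+2\ell_0$, and $w=O((\log D)/c)$. □

The main result follows.

**Theorem 4.9.** *There is an absolute constant $C$ with the following property. Let $2\le d\le D$, $B\ge2$ and $0<\epsilon,\delta\le1/2$. Let $S\subseteq(\mathbb R^k)^n$ have dimension at most $D$ and local dimension at most $d$. Then a sparse embedding matrix with*
$$m\ge\frac{CB\,(d\log_dD+\log(1/\delta))}{\epsilon^2},\qquad m\ge s\ge\frac{C\lceil\log_B(D/\delta)\rceil}{\epsilon}$$
*$\epsilon$-embeds $S$ with probability at least $1-\delta$. The same holds with the width $w$ in place of $d\log_dD$.*

*Proof.* By lemma 4.8 it is enough to prove the version with $w$. Take $\ell=8\lceil\log_B(D/\delta)\rceil$ and $\lambda=\epsilon/528$. Since $w\ge\log D$, we have $\ell=O(w+\log(1/\delta))$. For large $C$, theorem 4.3 then gives $\gamma\le\lambda/\sqrt B$, and the assumption on $s$ gives $\ell/s\le\lambda$. By theorem 4.6, the failure probability is at most $DB^{-\ell/8}\le\delta$. □

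## 5 Lower bounds

Both lower bounds rest on one construction: a subspace of small local dimension can contain a nonlinear copy of a much larger scalar subspace.

**Lemma 5.1.** *Let $d\ge2$, let $L\ge1$ be an integer, and put $h=\lfloor(d-1)L\rfloor+1$. Let $V_1,\dots,V_N\subseteq\mathbb R^n$ be subspaces of dimension at most $h$. For $k=Nn^{L-1}$, there is a subspace $S\subseteq(\mathbb R^k)^n$ of dimension at most $N(ed)^L$ and local dimension at most $d$ such that every matrix that $\epsilon$-embeds $S$ also $\epsilon$-embeds each $V_j$.*

*Proof.* First let $N=1$ and $V=V_1$. Take $S$ to be the symmetric tensors in $V^{\otimes L}$, viewed inside $\mathbb R^n\otimes(\mathbb R^n)^{\otimes(L-1)}$. Since $h+L-1\le dL$, its dimension is at most $\binom{h+L-1}{L}\le(ed)^L$. For a unit vector $x\in V$, the unit vector $x^{\otimes L}$ lies in $S$, and $\|(\Pi\otimes I)x^{\otimes L}\|=\|\Pi x\|$.

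The local dimension is a standard computation. Let $\Gamma_L$ project onto the symmetric tensors in $V^{\otimes L}$, with $\Gamma_0=1$, and let $(1\,j)$ exchange two tensor factors. Then

$$\Gamma_L=\frac1L\Big(I+\sum_{j=2}^L(1\,j)\Big)(\Gamma_1\otimes\Gamma_{L-1}).$$

Under the partial trace over the first factor, the identity term gives $(\dim V)\Gamma_{L-1}$ and each exchange gives $\Gamma_{L-1}$. So the local dimension is at most $(h+L-1)/L\le d$.

For general $N$, place the $N$ constructions in orthogonal summands of $\mathbb R^k$. Their dimensions add, and the partial trace is block diagonal. □

**Theorem 5.2.** *Let $2\le d\le D$ and $0<\epsilon,\delta<1/3$. Take $n$, and then $k$, sufficiently large. Suppose a random $m$ by $n$ matrix $\epsilon$-embeds each fixed subspace of dimension at most $D$ and local dimension at most $d$ with probability at least $1-\delta$. Then*
$$m=\Omega\big((d\log_dD+\log(1/\delta))/\epsilon^2\big).$$

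*Proof.* Use lemma 5.1 with $N=1$ and $L=\max(1,\lfloor\log D/\log(ed)\rfloor)$. The resulting dimension is at most $D$; when $L=1$ this is because $S=V$ and $h\le d$. So the random matrix is an OSE for dimension $h\ge dL/2=\Omega(d\log_dD)$. By [NN14], for $\epsilon,\delta<1/3$ and large $n$, such an OSE has $\Omega((h+\log(1/\delta))/\epsilon^2)$ rows. □

For larger $D$ a single subspace suffices. The proof adapts the rank argument of [Alo03] and the method of finding a heavy row used in [NN13b]. For constant $d$, a row bound of this order was proved in [LN16].

**Theorem 5.3.** *Let $d,B\ge2$, $0<\epsilon\le1/2$ and $D\ge(Bd/\epsilon)^{64}$. For suitable $n$ and $k$, there is a subspace $S\subseteq(\mathbb R^k)^n$ of dimension at most $D$ and local dimension at most $d$ such that every $m$ by $n$ matrix $\Pi$ that $\epsilon$-embeds $S$ satisfies the following.*

1. *$m=\Omega(d\log_dD/\epsilon^2)$.*
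2. *If $m\le Bd\log_dD/\epsilon^2$, then some column of $\Pi$ has $\Omega(\log_{B/\epsilon}(D)/\epsilon)$ nonzero entries.*

*Proof.* Take $L=\lfloor\log D/(2\log(ed))\rfloor\ge1$ in lemma 5.1. Then $(ed)^L\le\sqrt D$, so we may use up to $\sqrt D$ subspaces $V_j$. Also $h\ge2$ and

$$h\ge\frac{dL}{2}\ge\frac{d\log_dD}{20}\ge\frac{\log D}{8}.$$

We use two families of coordinate subspaces, on disjoint sets of coordinates. Each family has at most $D^{1/4}$ members.

For the first family, take $a=\lfloor1/(2\epsilon^2)\rfloor\ge2$ groups of $b=\lfloor h/2\rfloor$ coordinates, and include the span of every two groups. There are at most $\epsilon^{-4}\le D^{1/4}$ such spans. Let $M$ be the principal submatrix of $\Pi^T\Pi-I$ on these $ab$ coordinates. Its restriction to any two groups has norm at most $\epsilon$, so

$$\|M\|_F^2\le\binom a2\,2b\epsilon^2\le\frac{ab}{2}.$$

On the other hand, $-1$ is an eigenvalue of $M$ with multiplicity at least $ab-m$. Hence $m\ge ab/2\ge h/(24\epsilon^2)$, which is the first claim.

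For the second family, let $u=\lfloor\log_{B/\epsilon}(D)/64\rfloor$. Then $u\ge1$ and $2u\le h$. Take $g=u\lceil960B/\epsilon^2\rceil$ groups of $\lfloor h/(2u)\rfloor$ coordinates, and include the span of every $2u$ groups. The number of spans is

$$\binom g{2u}\le\Big(\frac{eg}{2u}\Big)^{2u}\le(B/\epsilon)^{16u}\le D^{1/4}.$$

Suppose that $m\le Bd\log_dD/\epsilon^2$ and that every column has at most $s$ nonzeros. The second family involves at least $gh/(4u)\ge240Bh/\epsilon^2\ge12m$ columns, each of squared norm at least $1/2$. Call an entry *large* if its square is at least $1/(4s)$. In each of these columns, the squares of the large entries sum to at least $1/4$. So in some row, their squares sum to at least $3$.

At most $12s$ of these entries are needed to reach a total of $3$. This gives a set $J$ of at most $12s$ columns on which the principal submatrix of $\Pi^T\Pi-I$ has norm at least $2$.

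Split $J$ into at most $12s/u+1$ parts of size at most $u$. Any two parts lie within $2u$ groups, so every block of the submatrix has norm at most $\epsilon$. Consequently $2\le\epsilon(12s/u+1)$, and $s\ge u/(8\epsilon)$. □

## 6 Two consequences

The first consequence concerns the Hutchinson-type estimator for partial traces (see [CCL+23]). We obtain a relative error guarantee in every direction at once.

**Corollary 6.1.** *Let $M$ be a positive semidefinite matrix on $\mathbb R^n\otimes\mathbb R^D$, with $D$ by $D$ blocks $M_{ij}$. Suppose its partial trace $T=\sum_iM_{ii}$ is invertible and $M\preceq d\,(I_n\otimes T)$, where $2\le d\le D$. Let $\Pi$ be as in theorem 4.9, with rows $\Pi_r$ viewed as column vectors. Then with probability at least $1-\delta$,*
$$(1-\epsilon)T\preceq\sum_r(\Pi_r\otimes I)^TM(\Pi_r\otimes I)\preceq(1+\epsilon)T.$$

*Proof.* Factor $M_{ij}=R_i^TR_j$, and set $U_i=R_iT^{-1/2}$. Then $\sum_iU_i^TU_i=I$ and

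$$\Big\|\sum_iU_iU_i^T\Big\|=\big\|(I\otimes T^{-1/2})M(I\otimes T^{-1/2})\big\|\le d.$$

The estimator equals $T^{1/2}(I+\mathrm{Err}(\Pi))T^{1/2}$, so theorem 4.9 applies. □

If $M$ is separable, meaning a sum of tensor products of positive semidefinite matrices, then $M\preceq I_n\otimes T$. In that case $O(\log(D/\delta)/\epsilon^2)$ random sign vectors suffice.

The second consequence concerns ordinary OSEs, with no assumption on the subspace. Sparsity patterns organized in blocks are of interest for GPU implementations [DKP26]. For $k$ a power of two, index the coordinates of $\mathbb R^k$ by $\mathbb F_2^k$. A *random tile* is the signed permutation $e_x\mapsto(-1)^{b\cdot x}e_{x+a}$, where $a$ and $b$ are independent and uniform.

**Corollary 6.2.** *Let $D\ge2$, $0<\eta\le1$ and $0<\epsilon,\delta\le1/2$. Let $k\le D^{1-\eta}$ be a power of two with $\log(2k/\delta)\le D/k$. Let $\Theta_1,\dots,\Theta_n$ be independent random tiles. For an independent sparse embedding matrix $\Pi$ with suitable $m$ and $s$, the matrix*
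$$(\Pi\otimes I_k)\operatorname{diag}(\Theta_1,\dots,\Theta_n)$$
*is an OSE for $D$-dimensional subspaces of $\mathbb R^{nk}$, with distortion $\epsilon$ and failure probability $\delta$. It has $O(D/(\eta\epsilon^2))$ rows and $O(\log(D/\delta)/\epsilon)$ nonzeros per column.*

*Proof.* The tiles replace $U_i$ by $\Theta_iU_i$. The matrix $M_i=\Theta_iU_iU_i^T\Theta_i^T$ lies between $0$ and $I$. Averaging over $b$ removes its off-diagonal entries, and averaging over $a$ equalizes its diagonal, so $\mathrm EM_i=(\|U_i\|_F^2/k)I$.

Since $\exp(M_i)\preceq I+2M_i$, fact 2.1 gives $\mathrm E\operatorname{tr}\exp(\sum_iM_i)\le ke^{2D/k}$. So except with probability $ke^{-D/k}\le\delta/2$, the new local dimension is at most $d=\min(D,3D/k)$. As $d\ge D^\eta$, theorem 4.9 applies with $B=2$, failure probability $\delta/2$ and $m=O(D/(k\eta\epsilon^2))$. The full matrix has $mk$ rows. □

## A Auxiliary inequalities

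Here we prove lemma 4.7, starting from a bound on individual moments. The estimate for a single pairing in the next proof is due to Haagerup and Thorbjørnsen [HT99]. We include the argument for completeness.

**Lemma A.1.** *With $X$ as in lemma 4.7, for every integer $q\ge1$,*
$$\|\mathrm E(X^*X)^q\|\le\sum_{j=1}^qj^q\,d^{\,q-j}.$$

*Proof.* By Wick's formula for complex Gaussians, $\mathrm E(X^*X)^q=\sum_\psi T_\psi$. Here $\psi$ ranges over the permutations of $\{1,\dots,q\}$, and

$$T_\psi=\sum U_{i_1}^TU_{i'_1}U_{i_2}^TU_{i'_2}\cdots U_{i_q}^TU_{i'_q},$$

with the sum restricted to indices satisfying $i_a=i'_{\psi(a)}$ for every $a$. This groups the $2q$ letters into $q$ pairs.

Read the word from right to left, keeping one auxiliary tensor factor $\mathbb R^n$ for each pair of which exactly one letter has been read. Suppose the right letter of a pair is $M_i$, which is either $U_i$ or $U_i^T$. On reading it, apply the map $v\mapsto\sum_ie_i\otimes M_iv$, which creates the factor for that pair. On reading the left letter $M_i^T$, apply the transposed map, which removes the factor. Both maps act as the identity on the other auxiliary factors.

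The composition of these $2q$ maps is $T_\psi$. The two maps belonging to a pair each have norm $\|\sum_iM_i^TM_i\|^{1/2}$. So the pair contributes a factor of at most $1$ if its right letter is $U_i$, which happens exactly when $\psi(a)\ge a$. Otherwise it contributes at most $d$. Hence $\|T_\psi\|\le d^{\,q-j}$, where $j\ge1$ is the number of $a$ with $\psi(a)\ge a$.

The number of permutations with a given $j$ equals the number with exactly $j$ increasing runs, an Eulerian number [Sta12, Proposition 1.4.3]. A permutation with $j$ runs is determined by which run contains each value, so there are at most $j^q$ of them. □

*Proof of lemma 4.7.* Every term of the exponential series is positive semidefinite, so we may take expectations term by term. By lemma A.1 and the identity $e^{cd}=\sqrt d$,

$$\|\mathrm E\exp(cX^*X)\|\le1+\sum_{j\ge1}d^{-j}\sum_{q\ge1}\frac{(cdj)^q}{q!}\le1+\sum_{j\ge1}d^{-j/2}.$$

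For $d\ge4$ the right side is at most $2$. □
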